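# Whole Segments: A Short Proof of the Jet Lag Theorem for Sliding Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Sliding sketch of Gou et al. adapts hash-based sketches to sliding windows by aging different buckets at different times. Its central guarantee is the jet lag theorem: for 2 ≤ i ≤ k, at least i−1 of an item's k mapped buckets have jet lag below i/k, and at least i−1 have jet lag above 1−i/k. We prove this theorem in one paragraph, by counting the whole segments inside an interval. The proof also shows that these segments can be chosen without looking at the hash values. For independent hash functions and a stream fixed in advance, the original Bloom filter bound (with fully random hashing) and CM bound (with universal hashing) then follow in a few lines. The original HeavyKeeper tail bound follows only under an extra hypothesis on each segment, and we show that it fails for general streams.

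## KEYWORDS

sliding window, sketch, jet lag, simplified proof

## 1 INTRODUCTION

### 1.1 Background and Motivations

A sketch for a sliding window has to forget old items without storing them. The Sliding sketch [1] does this with a pointer that circles an array of k segments and ages each bucket it passes. The fraction of a revolution since a bucket was last aged is its *jet lag* δ. This number determines how far the period recorded in the bucket is from the true window.

An item is mapped to one bucket per segment, and the framework works because the jet lags of these k buckets are always spread out. This is the content of Theorems 1–3 of [1], which share one proof. We call them together the *jet lag theorem*. It is the main theorem of the framework: it holds for every underlying sketch, and all the probability bounds of [1] rest on it.

### 1.2 Prior Art and Their Limitations

The only earlier proof we know is in [1, Section 6.2.2]. It takes the mapped bucket in the pointer's segment and distinguishes whether the pointer has passed it. In each case it locates and bounds the smallest and largest jet lags, and lists k−2 overlapping ranges for the rest. The two lists must then be merged into the counting statements.

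The resulting statements also count buckets *after* hashing. To multiply failure probabilities across segments, one wants a set of good segments that is fixed *before* hashing.

### 1.3 Our Proposed Solution

We count segments instead of following mapped buckets. **An interval as long as i segments contains i−1 whole segments.** The buckets with small jet lag form such an interval, and so do the buckets with large jet lag. Every item has a mapped bucket in each whole segment, which gives the theorem. The case distinction, the four estimates of extreme jet lags, the lists and their merging are no longer needed.

### 1.4 Key Contribution

1) We prove the jet lag theorem at full strength, using no earlier result, with segments that do not depend on the hash values (Theorem 1).

2) Under the standard hashing assumptions of Section 4.2, we derive Theorems 4–7 of [1] with the same constants, without citing fixed-window error bounds (Theorems 2 and 3).

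3) For the HeavyKeeper without fingerprint collisions, we prove Theorem 8 of [1] and a conditional form of its Theorem 9 (Theorem 4). The unconditional form is false (Theorem 5).

## 2 RELATED WORK

### 2.1 Different Kinds of Sketches

The underlying sketches are the Bloom filter [2], the CM sketch [3] and the HeavyKeeper [4]. Our estimates for a single segment in Theorems 2 and 3 are the classical ones for [2] and [3]. Markelon, Filić and Shrimpton [5] attack the CM sketch and the HeavyKeeper with adaptively chosen colliding items. Theorem 5 uses the same idea of occupying a target's buckets, but with a fixed stream.

### 2.2 Probabilistic Data Structures for Sliding Windows

The framework, the notion of jet lag and the bounds we reprove are all due to [1]. Its authors also have a journal extension, which we were unable to consult. Age-Partitioned Bloom Filters [6] likewise use slices of staggered ages. There a slice is retired all at once, so no slice is split by a pointer.

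## 3 PROBLEM DEFINITION

### 3.1 Definitions of Sliding Windows

Time is measured in time units for time-based windows and in arrivals for count-based windows. Fix a query time T, and let W(t) be the arrivals during (T−t, T]. The sliding window is W(N). We write f for the frequency of the queried item x in W(N), and f̂ for its reported frequency.

### 3.2 The Sliding Sketch Model

**Data structure.** The array has m = kw buckets. For 0 ≤ s < k, segment s consists of positions sw, …, sw+w−1. We read positions modulo m, so every multiple of w starts a segment. A bucket has d ≥ 2 fields, initially empty.

**Update operation.** A hash function h_s maps each item to a bucket of segment s. An arrival updates the first field of each of its k mapped buckets.

**Scanning operation.** A pointer circles the array at constant speed, once every L = N/(d−1) units of time. On reaching a bucket, it drops the last field, shifts the others by one, and starts an empty first field. A shift comes after any arrival or query at the same instant.

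**Definition 1. Jet lag.** If the pointer is at q, the jet lag of position p is the unique δ(p) ∈ (0,1] with mδ(p) ≡ q−p (mod m). Equivalently,

$$\delta(p)=\frac{q-p}{m}\qquad\text{for } q-m\le p<q. \tag{1}$$

This is Equation (1) of [1], with each array index p ≥ q represented by p−m.

## 4 MATHEMATICAL ANALYSIS

Section 4.1 contains the entire proof of the main theorem. Section 4.2 derives its consequences.

### 4.1 Analysis of the Jet Lag δ

**Theorem 1** (Theorems 1–3 of [1]). *For every pointer position q and every item, the k mapped buckets satisfy the following.*

*(a) All of them have 0 < δ ≤ 1.*

*(b) For 2 ≤ i ≤ k, at least i−1 have δ < i/k, and at least i−1 have δ > 1−i/k. In fact, each inequality holds throughout i−1 whole segments, which depend only on q and i.*

*(c) At least one has δ < 2/k, and at least one has δ > 1−2/k.*

*Proof.* Any open interval (u, u+iw) contains i−1 whole segments. Indeed, (u, u+(i−1)w] contains i−1 consecutive multiples of w, and the segment starting at each of them ends w−1 positions later, hence before u+iw. Apply this to

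$$(q-iw,\;q)\qquad\text{and}\qquad(q-m,\;q-m+iw).$$

Both intervals lie in (q−m, q), where different positions are different buckets and (1) applies. So δ < i/k throughout the first, and δ > 1−i/k throughout the second. Each segment contains a mapped bucket, which proves (b). Part (a) is Definition 1. Part (c) is (b) with i = 2, or follows from (a) if k = 1. □

**Example 1.** Let k = 4, w = 5, q = 7 and i = 3. The first interval is (−8, 7). It contains positions −5, …, −1 and 0, …, 4, which are segments 3 and 0. Their jet lags run from 3/20 to 12/20, so every item has two mapped buckets with δ < 3/4.

### 4.2 Analysis of the Accuracy

**Assumptions.** The stream, T and x are fixed before the hash functions are drawn. Different segments use independent hash functions and independent random choices. We call h_s *fully random* if its values on distinct items are independent and uniform. We call it *universal* if any two distinct items collide with probability at most 1/w.

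**Recorded periods.** The first field of a bucket covers the last δL units of time, and each other field covers L units. Hence all d fields together cover W(N+δL), and the first d−1 cover W(N−(1−δ)L).

**Fixed segments.** For 2 ≤ i ≤ k, put c_i = i−1 if i < k, and c_k = k. By Theorem 1 there are sets G_i and H_i of c_i segments each, independent of all random choices, such that δ ≤ i/k throughout G_i and δ > 1−i/k throughout H_i. For i = k, both sets consist of all segments.

Suppose W(N+iL/k) has N_i arrivals, n_i distinct items and f_i copies of x. Let X_s count the arrivals in this period of items y ≠ x with h_s(y) = h_s(x). The period is fixed, so X_s depends only on h_s, and the X_s are independent. Let S_s count the arrivals recorded in the d fields of bucket h_s(x). Comparing periods gives

$$S_s\ge f\quad\text{for all } s,\qquad\qquad S_s\le f_i+X_s\quad\text{for } s\in G_i. \tag{2}$$

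#### 4.2.1 Accuracy of the Sliding Bloom Filter

Each field is a bit that is set by any arrival. The sum strategy of [1] reports x as present exactly when every S_s is positive.

**Theorem 2** (Theorems 4 and 5 of [1]). *The sum strategy gives no false negatives. If the hash functions are fully random, 2 ≤ i ≤ k and f_i = 0, then*

$$\Pr(x\text{ is reported absent})\ \ge\ 1-\bigl(1-(1-k/m)^{n_i}\bigr)^{c_i}.$$

*Proof.* If f > 0, every S_s is positive by (2). If f_i = 0, a positive report requires X_s > 0 for all s ∈ G_i. These c_i events are independent, and each has probability 1−(1−1/w)^{n_i}. □

The bound remains true if n_i is replaced by the larger number N_i.

#### 4.2.2 Accuracy of the Sliding CM Sketch

Each field is a counter, and the sum strategy reports f̂ = min_s S_s.

**Theorem 3** (Theorems 6 and 7 of [1]). *The sum strategy always gives f̂ ≥ f. If the hash functions are universal, 2 ≤ i ≤ k and ε = ek/m, then*

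$$\Pr(\hat f\le f_i+\varepsilon N_i)\ \ge\ 1-e^{-c_i}.$$

*Proof.* By (2), f̂ ≥ f, and f̂ > f_i+εN_i requires X_s > εN_i for all s ∈ G_i. We have E[X_s] ≤ N_i/w = εN_i/e. By Markov's inequality, each of these c_i independent events has probability at most 1/e. (If N_i = 0, they are impossible.) □

#### 4.2.3 Accuracy of the Sliding HeavyKeeper

Each field holds a key and a counter C. We assume that distinct items have distinct keys. An arrival y writes (y,1) into an empty field, and increments C if the key is y. Otherwise it decrements C with probability b^{−C}, where b > 1, and writes (y,1) if C reaches zero.

Let U_s be the sum of the counters with key x in the first d−1 fields of bucket h_s(x). Let g_s be the true frequency of x in the period these fields cover. The under-estimation strategy of [1] reports f̂ = max_s U_s. Suppose W(N−iL/k) has N′_i arrivals, of which f′_i are copies of x.

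**Theorem 4.** *Without key collisions, the under-estimation strategy always gives f̂ ≤ f (Theorem 8 of [1]). Moreover, let 2 ≤ i ≤ k and λ ≥ 0. If Pr(g_s−U_s > λ) ≤ ρ for every s ∈ H_i, then*

$$\Pr(\hat f\ge f'_i-\lambda)\ \ge\ 1-\rho^{c_i}.$$

*Proof.* Only an arrival of x creates or increments a counter with key x, so U_s ≤ g_s ≤ f. For s ∈ H_i the covered period contains W(N−iL/k), so g_s ≥ f′_i. Thus f̂ < f′_i−λ requires g_s−U_s > λ for all s ∈ H_i. Each of these events depends only on the randomness of its own segment, so they are independent. □

With fully random hashing, the hypothesis always holds for ρ = 1−(1−1/w)^n, where n is the number of distinct items other than x in W(N). This is because U_s = g_s when none of those items collides with x.

Theorem 9 of [1] asserts that, for a heavy hitter x and small ε > 0,

$$\Pr(\hat f\ge f'_i-\varepsilon N'_i)\ \ge\ 1-\Bigl(\frac{k}{\varepsilon m f(b-1)}\Bigr)^{c_i}. \tag{3}$$

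Its proof imports from [4] the estimate ρ = k/(εmf(b−1)) for one segment. Whenever that estimate holds with λ = εN′_i, Theorem 4 gives (3). Some such hypothesis is necessary, because a heavy hitter may never enter its buckets.

**Theorem 5.** *Fix k ≥ 3, w ≥ 1, d ≥ 2, b > 1 and 0 < ε ≤ 1/(4k(d−1)), and use fully random hashing. There are a count-based window length and a fixed stream such that x fills a fraction 1/(2k(d−1)) of the window and (3) fails for i = 2.*

*Proof.* For a positive integer f, let L = 2kf, N = (d−1)L and T = dL. Start the pointer at 0, so that q = 0 at time T. The stream consists of T−f copies of an item y ≠ x, followed by f copies of x. Then N′_2 = N−4f ≥ 2f, so f′_2 = f. Also εN′_2 ≤ εN ≤ f/2. Hence (3) would imply

$$\Pr(\hat f=0)\le \frac{1}{\varepsilon w f(b-1)}. \tag{4}$$

With probability w^{−2k}, both x and y are mapped to the first bucket of every segment. These buckets have δ ≥ 1/k, so their first fields cover at least the last 2f arrivals. When x first arrives, each of these fields therefore holds (y, C) with C ≥ f, and none is shifted before the query. By a union bound, the probability that the f copies of x cause any decrement in the k fields is at most kf·b^{−f}. If they cause none, then f̂ = 0. So

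$$\Pr(\hat f=0)\ \ge\ w^{-2k}\,(1-kf\,b^{-f}).$$

As f grows, this lower bound tends to w^{−2k} > 0, while the right side of (4) tends to 0. □

This example concerns only the unconditional statement (3). It does not address bounds for an item that is assumed to hold its bucket, or the experiments in [1].

## 5 CONCLUSION

The jet lag theorem follows from counting multiples of the segment length in an interval. The count yields whole segments that are fixed before hashing, so with independent hash functions the failure probabilities of single segments multiply. Under the assumptions of Section 4.2, this recovers the Bloom filter and CM guarantees of [1] in full. It gives the HeavyKeeper tail bound whenever the required estimate for one segment holds.
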